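# Sequential Probability Assignment with Hidden Context Trees: Minimax Redundancy, Contextual Capacity, and the Limits of the Tree Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Attias, and Roy (2024) proved that minimax log-loss regret with adaptive contexts is the largest log Shtarkov sum over context trees. In other words, nature loses nothing by announcing its tree. Without contexts, Shtarkov's formula is the order-∞ member of a family of identities for Rényi redundancy, whose order-1 member is the redundancy–capacity theorem. We show that the reduction to trees fails at every finite order α ≥ 1. For sequential experts with $K$ labels and horizon $T$, the largest gap between minimax redundancy and the capacity of the worst tree is $(T\log K)/\alpha$, up to an additive logarithmic term. In particular, every tree can have capacity at most 2 nats while no learner does much better than uniform guessing. For non-sequential experts at order 1, the largest ratio between the two per-round rates is $\Theta(\log\log K)$. At a finite horizon with an unrestricted label set, their redundancy can exceed capacity by a factor $\Omega(\log T)$, and is always at most $O(\log^2T)$ times one plus capacity.

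## 1 Introduction

Two exact formulas underlie sequential probability assignment without contexts. For arbitrary labels, the minimax *regret* is the log Shtarkov sum [Sht87]. For labels generated by an unknown expert, the minimax expected regret, or *redundancy*, is the capacity of the channel from experts to label sequences [Gal79, Rya79]. They are the endpoints of one theorem: minimax Rényi redundancy equals Rényi capacity at every order $\alpha\in[1,\infty]$ [YAV18].

Liu, Attias, and Roy [LAR24] extended the first formula to adaptive contexts. One projects the class onto a context tree, applies the context-free formula, and takes the worst tree. This works for every finite label set and every class, including *sequential* experts that depend on the whole history.

The same recipe makes sense at every order, and we call its output the *contextual capacity*. At order 1 it is the most information that an adaptive experiment can gain about the expert. It is always a lower bound on redundancy, and we ask whether it is the right one:

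> *Does the reduction to context trees extend beyond worst-case regret? If not, how much can nature gain by hiding its tree?*

**Main contributions.**

1. For sequential experts, we determine the largest redundancy compatible with a given contextual capacity at every finite order, up to an additive logarithmic term (Theorem 3.1). Constant capacity is compatible with linear redundancy.
2. For non-sequential experts, the order-1 identity fails already for binary labels (Proposition 4.1). We construct classes whose redundancy exceeds capacity by a factor $\Omega(\log\log K)$, which reaches $\Omega(\log T)$ for large label sets (Theorem 4.2).
3. We prove converses for non-sequential experts. The factor $\log\log K$ is optimal for per-round rates (Theorem 4.3). At every horizon, capacity determines redundancy up to $O(\log^2T)$, with no dependence on $K$ and no bound on likelihood ratios (Theorem 4.4).

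**Related work.** The closest results are [LAR24, Theorem 3.2] and [JPR25, Lemma 1]. The latter extends the tree reduction to convex losses and arbitrary comparator terms. Both concern worst-case labels. Bhatt and Kim [BK21] use redundancy–capacity to obtain lower bounds for stochastic contexts, and [BFR23] studies the well-specified problem with i.i.d. contexts through empirical entropy. Online conditional density estimation with adaptive contexts appears in [FHQR24]. Rényi regret conditional on a training batch is studied in [BG26]. We know of no earlier separation between minimax redundancy and the capacity of the worst context tree, nor of bounds like Theorems 4.3 and 4.4.

Our proofs borrow several ideas. Section 3 uses the acyclicity argument behind Bondy's theorem [Bon72] and an orientation in the style of one-inclusion prediction [HLW94]. Theorem 4.2 uses a layered erasure channel, as in [TY12]. The converses use random tree codes and sequential decoding [Fano63, Jel69], together with the version-space technique of [Lit88, BPS09].

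## 2 Preliminaries

**Notation.** Logarithms are natural, and $c,c',c_1$ denote positive universal constants. The context set $\mathcal X$ is arbitrary. The label set $\mathcal Y$ has size $2\le K<\infty$. We write $I$ for mutual information, $H$ for entropy, and
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_y p(y)^\alpha q(y)^{1-\alpha}.$$
This is nondecreasing in α, with limits $D_1=\mathrm{KL}$ and $D_\infty(p\|q)=\max_y\log(p(y)/q(y))$.

**Experts and context trees.** A *sequential expert* $f$ maps each history $(x_{1:t},y_{1:t-1})$ to a distribution on $\mathcal Y$. It is *non-sequential* if this distribution, then written $f(x_t)$, depends only on $x_t$. A *context tree* $\mathbf x$ consists of maps $\mathbf x_t:\mathcal Y^{t-1}\to\mathcal X$ for $t\le T$. Let $P_f^{\mathbf x}$ be the law of $y_{1:T}$ when $\mathbf x$ supplies the contexts and $f$ generates the labels. A learner $Q$ is a map of the same type as a sequential expert, and induces a law $Q^{\mathbf x}$ in the same way.

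**Definition 2.1 (Minimax redundancy and contextual capacity).** For a nonempty class $\mathcal F$ and $\alpha\in[1,\infty]$, let
$$R_T^\alpha=\inf_Q\sup_{\mathbf x}\sup_{f\in\mathcal F}D_\alpha(P_f^{\mathbf x}\|Q^{\mathbf x}),\qquad C_T^\alpha=\sup_{\mathbf x}\inf_{q\in\Delta(\mathcal Y^T)}\sup_{f\in\mathcal F}D_\alpha(P_f^{\mathbf x}\|q).$$
We omit the superscript when $\alpha=1$.

The two quantities differ only in whether the learner is told the tree, so $C_T^\alpha\le R_T^\alpha$. The value $R_T^\infty$ is the minimax regret. The value $R_T$ is the minimax cumulative KL risk of online conditional density estimation.

### 2.1 Prior work: order ∞ and the context-free case

**Proposition 2.2 ([LAR24, Theorem 3.2]).** *For every class of sequential experts,*
$$R_T^\infty=C_T^\infty=\sup_{\mathbf x}\log\sum_{\mathbf y\in\mathcal Y^T}\sup_{f\in\mathcal F}P_f^{\mathbf x}(\mathbf y).$$

**Proposition 2.3 (Redundancy–capacity [Gal79, Rya79, Hau97]).** *For any nonempty set $\mathcal P$ of distributions on a finite set, $\inf_q\sup_{p\in\mathcal P}\mathrm{KL}(p\|q)=\sup_\pi I(p;y)$. Here π ranges over finitely supported priors on $\mathcal P$, and $y\sim p\sim\pi$.*

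Consequently,
$$C_T=\sup_{\mathbf x,\pi}I(f;y_{1:T}),\qquad f\sim\pi,\quad y_{1:T}\sim P_f^{\mathbf x}.\tag{1}$$
By conditioning, $C_T$ also bounds the information gained by experiments that use independent randomness. For non-sequential experts, the chain rule gives $C_{T+T'}\le C_T+C_{T'}$. For such classes we define the per-round rates
$$\gamma=\lim_{T\to\infty}\frac{C_T}T=\inf_T\frac{C_T}T,\qquad \rho=\limsup_{T\to\infty}\frac{R_T}T.$$

## 3 The price of a hidden tree for sequential experts

Proposition 2.2 implies a weak bound at finite orders. Our first result shows that this bound is essentially the best possible.

**Theorem 3.1 (Main result: sequential experts).** *Let $T\ge2$ and $1\le\alpha<\infty$.*

*(a) Every class satisfies*
$$R_T^\alpha\le\Big(1-\frac1\alpha\Big)C_T^\alpha+\frac{T\log K}\alpha.$$

*(b) For every $u\in\{0,\dots,T\}$, some finite class on a finite context set satisfies*
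$$C_T^\alpha\le u\log K+2,\qquad R_T^\alpha\ge\Big(1-\frac1\alpha\Big)u\log K+\frac{T\log K}\alpha-\log(TK\log K).$$

*In particular, $\sup_{\mathcal X,\mathcal F}(R_T^\alpha-C_T^\alpha)=(T\log K)/\alpha-O(\log(TK))$.*

For $\alpha=1$, $K=2$ and $u=0$, no adaptive experiment gains more than 2 nats about the expert, under any prior. Yet the redundancy is $T\log2-O(\log T)$.

**Proof.** (a) For $\alpha=1$, predict uniformly. For $\alpha>1$, fix $\mathbf x$ and a distribution $q$ with $\sup_fD_\alpha(P_f^{\mathbf x}\|q)\le A$. Keeping one term of the sum defining $D_\alpha$ gives $P_f^{\mathbf x}(\mathbf y)\le(e^Aq(\mathbf y))^{1-1/\alpha}$. By Hölder's inequality, the Shtarkov sum on $\mathbf x$ is at most $e^{(1-1/\alpha)A}K^{T/\alpha}$. Now use $R_T^\alpha\le R_T^\infty$ and Proposition 2.2.

(b) Set
$$m=\max\Big\{0,\Big\lfloor\frac{T-u-\log_K(T\log K)}\alpha\Big\rfloor\Big\},\qquad n=T-u-m,\qquad M=K^m.$$
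A *table* is a map $\theta:\mathcal Y^n\to\mathcal Y^m$. Write $\theta^{-z}$ for θ with its entry at $z$ erased. The contexts are all such partial tables.

An expert is indexed by a word $v\in\mathcal Y^u$ and a table θ. It first outputs $v$, and then $n$ uniform labels, which form a word $z$. If the next context is $\theta^{-z}$, its last $m$ labels spell $\theta(z)$. Otherwise they are uniform. If $m=0$, both quantities equal $u\log K$ and the claim holds, so assume $m\ge1$.

*Redundancy.* Draw $(v,\theta)$ uniformly. Let nature show $\theta^{-z}$ in round $u+n+1$ and a fixed context in all other rounds. Every label is uniform given the learner's observations, so its expected loss is at least $T\log K$. The expert loses $n\log K$. Hence $R_T^\alpha\ge R_T\ge(u+m)\log K$, which gives the stated bound.

*Capacity.* Fix a tree. Predict $v$ uniformly, at cost $u\log K$, and consider the subtree below $v$. Form a bipartite graph joining $z$ to θ whenever the tree shows $\theta^{-z}$ after $z$. Distinct neighbors of $z$ differ exactly in entry $z$.

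This graph is a forest. Indeed, a simple cycle through $z$ would change entry $z$ exactly once, and so could not return to its starting table. Root each component containing an edge at a table. Every non-isolated $z$ then has a parent table $\theta_z$. Every table is the parent of all its neighbors except at most one.

Let $q$ choose $z$ uniformly. It then outputs $\theta_z(z)$ with probability $1/2$, and a uniform word otherwise. For isolated $z$ it outputs a uniform word. For each θ, the likelihood ratio against $q$ is at most 2, except at one value of $z$, where it is at most $2M$. With $\lambda=\alpha-1$, we obtain
$$C_T^\alpha-u\log K\le\log2+\frac1\lambda\log\Big(1+\frac{M^\lambda-1}{K^n}\Big)\le\log2+\frac{M^\lambda\log M}{K^n}.$$
For $\lambda=0$, the middle expression is read as its limit. Finally, $n\ge\lambda m+\log_K(T\log K)$, so the last fraction is at most 1. ∎

## 4 The price of a hidden tree for non-sequential experts

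The experts in Section 3 remember the random challenge $z$. Against non-sequential experts, an experimenter can repeat any context and return to earlier ones. Even so, the identity fails in the standard binary setting.

**Proposition 4.1 (Binary labels).** *Some non-sequential class with binary labels and predictions in $\{1/4,1/2,3/4\}$ has $\gamma<\rho$.*

**Proof.** Contexts are finite binary words, and experts are infinite binary words σ. If the context is a prefix of σ, the label equals the next bit of σ with probability $3/4$. Otherwise it is uniform. Let $h$ be the binary entropy function and $\kappa=\log2-h(1/4)$. Taking σ uniform and $x_t=\sigma_{1:t-1}$ shows that $R_T\ge\kappa T$.

Now fix a prior and a context $v$. Let $a,b$ be the prior masses of the extensions of $v0$ and $v1$. One label provides information
$$(a+b)\kappa-\log2+h\Big(\frac12+\frac{b-a}4\Big).$$
This attains its maximum κ only at $a=b=1/2$. Call $v$ *balanced* if $a,b\ge0.49$. By compactness, there is a $\delta>0$ such that every unbalanced context provides at most $\kappa-\delta$.

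After a label at a balanced $v$, the posterior masses of its children lie in $[0.24,0.26]$ and $[0.72,0.78]$. No context is then balanced. This is clear for $v$. A strict ancestor of $v$ has a child of mass at least $0.96$, and any other word has mass at most $0.78$. Thus $C_2\le2\kappa-\delta$, and $\gamma\le C_2/2<\kappa$. ∎

### 4.1 An unbounded separation with multiary labels

**Theorem 4.2 (Main result: unbounded ratio).** *For every $d\ge1$, there is a non-sequential class with $K=2^{d+1}-1$ labels such that, for all $T$,*
$$R_T\ge T\log(d+1)\log2,\qquad C_T\le25(T+d)\log2.$$
*Hence $R_T/C_T=\Omega(\log\log K)$ for $T\ge d$, and $R_T/C_T=\Omega(\log T)$ for $d=T$.*

**Proof sketch.** An expert holds a chain of $d$-bit secrets. A context listing the first $k$ secrets yields a prefix of the next one, whose length is at least $i$ with probability $1/i$. Nature knows the expert, so it can move to a new secret in every round and release about $\log d$ fresh bits each time.

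A fixed tree must identify each secret before moving on. In $n$ rounds it typically sees only $O(n)$ bits of that secret. A secret that it passes quickly therefore has a short description, and can be predicted. The proof is in Appendix A.1.

### 4.2 How large can the separation be?

**Theorem 4.3 (Main result: optimal ratio of rates).** *Every non-sequential class satisfies $\rho\le c\,\gamma\log\log(8K)$. Together with Theorem 4.2, this shows that the supremum of $\rho/\gamma$ over classes with $K$ labels and $\gamma>0$ is $\Theta(\log\log(8K))$.*

Rates say nothing about classes with sublinear redundancy. The next bound covers these too.

**Theorem 4.4 (Main result: finite horizons).** *For every non-sequential class, every finite label set and every $T\ge2$,*
$$C_T\le R_T\le c\,(C_T+1)\log^2T.$$

**Proof sketch.** In both theorems, we turn a strategy of nature, which knows the expert, into an experiment, which does not. We sample a sparse tree of possible histories and place the prior on its leaves. The experimenter finds the true branch by querying the contexts of candidate branches. A wrong branch is sampled independently of the true expert, so it rarely passes a likelihood test, however that expert behaves on its contexts.

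Evidence can arrive often in small amounts or rarely in large amounts, and the experiment exploits one such scale. In Theorem 4.3 there are $O(\log\log(8K))$ scales. In Theorem 4.4 there are $O(\log T)$. A second logarithm arises from the delay between a label and the later context that explains it. The proofs are in Appendices A.2 and A.3.

## 5 Discussions

Among the orders $\alpha\in[1,\infty]$, the tree reduction of [LAR24] holds for all classes only at $\alpha=\infty$. At finite orders, nature gains by choosing its tree as a function of the expert. At order 1, the size of this gain distinguishes sequential from non-sequential experts, although the contextual Shtarkov formula treats them alike.

Theorem 3.1 is sharp up to an additive logarithm, and Theorem 4.3 up to a constant factor. We have not closed the finite-horizon gap between $\log T$ and $\log^2T$, and our $\log T$ example uses exponentially many labels. We also do not know whether $R_T=O(C_T+1)$ holds uniformly over binary non-sequential classes.

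## A Proofs for Section 4

### A.1 Proof of Theorem 4.2

**The class.** Let $\Sigma=\{0,1\}^d$. Contexts are finite words over Σ, experts are sequences $\sigma\in\Sigma^{\mathbb N}$, and labels are binary strings of length at most $d$. In each round, draw an independent length $\ell_t\in\{1,\dots,d\}$ with $\Pr(\ell_t\ge i)=1/i$. If $x_t=\sigma_{1:k}$ for some $k\ge0$, the label consists of the first $\ell_t$ bits of $\sigma_{k+1}$. Otherwise it is empty.

**Redundancy.** Take σ uniform and $x_t=\sigma_{1:t-1}$. Given the learner's observations, $y_t$ has entropy $H(\ell_t)+\mathbb E\ell_t\log2$. The expert's expected loss is $H(\ell_t)$. Since $\mathbb E\ell_t=\sum_{i\le d}1/i\ge\log(d+1)$, the lower bound follows.

**Capacity.** Fix a tree and extend it arbitrarily to depth $T+d$. Call a round a *hit* if its label is nonempty. A hit is a *record* if its context is longer than the contexts of all earlier hits.

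Consider a record at time $t\le T$, with past labels $y_{1:t-1}$ and context $v$. For a candidate next secret $s\in\Sigma$, simulate the tree from round $t$ with fresh lengths. In the simulation, answer prefixes of $v$, including $v$ itself, according to the word $(v,s)$. Answer all other contexts with the empty label. For $1\le n<d$, let $g_n(s)$ be the probability that both of the following hold:

- the lengths $\ell_t,\dots,\ell_{t+n-1}$ are all at most $2n$;
- one of the simulated contexts $x_{t+1},\dots,x_{t+n}$ begins with $(v,s)$.

For fixed lengths satisfying the first condition, these $n$ contexts depend on at most the first $2n$ bits of $s$. Hence $\sum_sg_n(s)\le n4^n$, and
$$\nu_t(s)=2^{-d-1}+\frac12\sum_{1\le n<d}\frac{g_n(s)}{n8^n}$$
is a sub-probability distribution. It depends only on the tree and $y_{1:t-1}$.

Now fix σ. Let $s_t=\sigma_{|v|+1}$, and let $t+N_t$ be the time of the next record, possibly infinite. Let $n_*$ be the least $n<d$ with $g_n(s_t)\ge1/4$, or $n_*=d$ if there is none. In either case, $\nu_t(s_t)\ge2^{-6n_*}$.

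The simulation with $s=s_t$ agrees with the real process up to and including the context of the next record. That context begins with $(v,s_t)$. Moreover, the first condition above has probability at least $1-n/(2n+1)\ge1/2$. Thus $g_n(s_t)<1/4$ implies $\Pr(N_t>n\mid y_{1:t-1})\ge1/4$. It follows that $\Pr(N_t\ge n_*\mid y_{1:t-1})\ge1/4$, which is also trivially true if $n_*=1$. Therefore
$$-\log_2\nu_t(s_t)\le24\,\mathbb E[\min(N_t,d)\mid y_{1:t-1}].\tag{2}$$

Define a sub-probability distribution $q$ on $\mathcal Y^T$ by the following procedure. In each round, a fair coin decides whether there is a hit. At a record, draw $s\sim\nu_t$ and store the word $(x_t,s)$. At any hit, draw a length $\ell_t$ and output that many initial bits of symbol $|x_t|+1$ of the stored word. In other rounds, output the empty label.

Keeping only the run with the correct coins and secrets gives
$$q(\mathbf y)\ge2^{-T}P_\sigma^{\mathbf x}(\mathbf y)\prod_{\text{records }t\le T}\nu_t(s_t).$$
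Also $\sum_{\text{records }t\le T}\min(N_t,d)\le T+d$. Given σ, whether $t$ is a record is determined by $y_{1:t-1}$. So (2) yields
$$\mathrm{KL}(P_\sigma^{\mathbf x}\|q)\le\big(T+24(T+d)\big)\log2.$$
Normalizing $q$ can only reduce the left side. ∎

### A.2 Proof of Theorem 4.3

Assume $\rho>0$. Partition $\Delta(\mathcal Y)$ into finitely many cells of total variation diameter at most η. We will choose η depending only on ρ and $K$.

**Step 1: a channel that occurs at every depth.** Let $A$ be a nonempty set of cells and $V\subseteq\mathcal F$ a nonempty subclass. Define $d_A(V)$ as the supremum of the depths of $A$-ary context trees with the following property: for each path $(a_i)$, some $f\in V$ satisfies $f(x(a_{1:i-1}))\in a_i$ for all $i$. Put
$$\Phi(V)=\sum_{A:\,d_A(\mathcal F)<\infty}d_A(V).$$
For a context $x$, let $V_a=\{f\in V:f(x)\in a\}$ and
$$A(V,x)=\{a:V_a\ne\emptyset,\ \Phi(V_a)=\Phi(V)\}.$$
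If $A=A(V,x)$ is nonempty, then $d_A(\mathcal F)=\infty$. Otherwise $d_A(V_a)=d_A(V)$ for all $a\in A$, and joining their trees at $x$ would give depth $d_A(V)+1$.

Let κ be the largest capacity, in the sense of Proposition 2.3, of a set $\bigcup_{a\in A}a$ with $d_A(\mathcal F)=\infty$. Consider a forecaster that starts with $V=\mathcal F$ and may receive hints. If the cell $a$ of $f(x_t)$ is outside $A(V,x_t)$, it is told $a$, predicts uniformly, and replaces $V$ by $V_a$. Otherwise it uses the minimax prediction for the union of the cells in $A(V,x_t)$.

Each hint decreases Φ, and the hints through round $t$ are determined by $(f,x_{1:t})$. The forecaster's redundancy is therefore at most $T\kappa+\Phi(\mathcal F)\log K$. There are only polynomially many in $T$ sequences of at most $\Phi(\mathcal F)$ hints. A uniform Bayes mixture over them needs no hints and adds $o(T)$ loss on every sequence. Thus $\rho\le\kappa$.

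Choose $A$ attaining κ, and a finitely supported prior on its union with mutual information at least $2\rho/3$. Call the distributions in its support *letters*. For each label $y$, select a letter maximizing $p(y)$. Average the prior with the uniform mixture of these $K$ selections, obtaining a prior π with mean $q$. By concavity of mutual information,
$$\mathbb E_\pi\mathrm{KL}(p\|q)\ge\rho/3,\qquad p\le2Kq\quad\text{for every letter }p.\tag{3}$$
Since $d_A(\mathcal F)=\infty$, there are trees of every depth that assign a context to each proper prefix of a letter sequence, and an expert to each full sequence. Along its own sequence, an expert's prediction is within η of the next letter.

**Step 2: sequential decoding.** A *test scheme* consists of integers $M\ge2$ and $n$, a law ν on letter words of a fixed length, and a procedure called an *attempt*. At a node of such a tree, an attempt receives $M$ candidate continuations and makes at most $n$ queries. It accepts or rejects each candidate using only that candidate and the labels collected for it, which may be shared. We require:

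1. a candidate in the support of ν that continues along the true expert's sequence is accepted with probability at least $2/3$;
2. for every fixed expert and node, a candidate drawn from ν is accepted with probability at most $\delta:=1/(8M^2)$.

**Lemma A.1.** *If a test scheme exists, then $\gamma\ge c(\log M)/n$.*

**Proof.** Label the edges of a complete $M$-ary tree of depth $d$ with independent words from ν. This is the codebook, and it is known to the experimenter. Choose a uniform leaf $W$, and let $f$ be the expert of its letter sequence.

Presample an infinite sequence of independent attempts at every internal node. An edge *opens* once it has been accepted in at least half of the attempts made so far at its parent, with at least one attempt made. Condition on $W$ and the words on its path, which fixes $f$.

For an edge off this path, condition also on the words above it. Its acceptance indicators are then exchangeable, with mean at most δ. Their running averages form a reverse martingale, so by Doob's inequality the edge ever opens with probability at most $2\delta$. Let $N_k$ be the number of attempts needed to open the true edge leaving depth $k$. Hoeffding's inequality gives $\mathbb EN_k^2\le c$.

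The search starts with only the root discovered. It repeatedly selects a discovered internal node, with probability proportional to $2^{\text{depth}}$. It makes one attempt there and discovers the children whose edges open.

For the true node at depth $j$, consider the wrong nodes that branch off there and are joined to it by edges that ever open. Let $S_j$ be the sum of $2^l$ over these nodes, where $l$ is the distance from that true node. Applying Cauchy–Schwarz to the first edge and the conditional bound $2\delta$ to later edges,
$$\mathbb E[N_kS_j]\le\sum_{l\ge1}(2M)^l\sqrt{2\delta\,\mathbb EN_k^2}\,(2\delta)^{l-1}\le c'.$$
While the deepest discovered true node has depth $k$, it is selected with probability at least $1/Z_k$, where $Z_k=\sum_{j\le k}2^{j-k}(1+S_j)$. This phase therefore takes at most $\mathbb E[N_kZ_k]\le c_1$ attempts in expectation, where we take $c_1$ to be an integer.

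After $2c_1d$ attempts, the list of discovered leaves has size at most $2c_1dM$ and contains $W$ with probability at least $1/2$. Fano's inequality for lists and (1), applied conditionally on the codebook, give
$$C_{2c_1dn}\ge\tfrac12\big(d\log M-\log(2c_1dM)\big)-\log2.$$
Let $d\to\infty$. ∎

**Step 3: choosing a scheme.** Write $\mathsf H^2(p,p')=\frac12\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$, and let β be its maximum over pairs of letters. By convexity, $\mathsf H^2(p,q)\le\beta$ for every letter $p$. For $b\in\{32,64,128,\dots\}$ with $b\le\log(2K)$, put
$$\Gamma_p^b=\{y:p(y)>e^bq(y)\},\qquad\varepsilon_b=\mathbb E_\pi\,p(\Gamma_p^b).$$
The function $u\log u-u+1$ is at most $c(\sqrt u-1)^2$ on $[0,e^{32}]$, and at most $u\log u$ beyond. So (3) gives
$$\rho/3\le c\beta+\sum_b2b\,\varepsilon_b.$$
Hence, for $\tau=c'\rho/\log\log(8K)$, one of the two cases below holds.

Both schemes will have $n\le40\log(2K)/\tau$. Choose η in advance so that this implies $n\eta\le1/20$. Replacing a letter by the true expert's prediction then changes an acceptance probability by at most $1/20$.

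*Case 1: $\beta\ge\tau$.* Take letters $p,p'$ attaining β. Let $M=2$, and let ν be uniform on $\{p,p'\}^5$. At each of a candidate's five contexts, draw $\lceil3/\beta\rceil$ labels and run the likelihood ratio test between $p$ and $p'$. Accept if all five results match the candidate.

The true candidate is accepted with probability at least $1-5e^{-3}-1/20>2/3$. For a random candidate, each letter is independent of the test results up to and including its own. Its acceptance probability is thus $2^{-5}=\delta$. Lemma A.1 gives $\gamma\ge c\tau$.

*Case 2: $\beta<\tau$, and $b\varepsilon_b\ge4\tau$ for some $b$.* Fix this $b$ and drop it from the notation. Every letter has $p(\Gamma_p)\le4\mathsf H^2(p,q)\le b\varepsilon$. Therefore the letters with $p(\Gamma_p)\ge\varepsilon/2$ have π-mass at least $1/(2b)$.

An attempt draws $n=\lceil6/\varepsilon\rceil$ labels at the current context. Say that it *hits* $p$ if one of them lies in $\Gamma_p$, and let μ be the π-mass of the letters hit. If the labels come from a letter drawn from π, then
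$$\mathbb E\mu\le n\,\mathbb E_\pi\,q(\Gamma_p)\le7e^{-b}.$$
By Markov's inequality, the letters under which $\Pr(\mu>e^{-b/2})>1/10$ have mass at most $70e^{-b/2}\le1/(4b)$. Remove them from the letters with $p(\Gamma_p)\ge\varepsilon/2$. Let ν be π conditioned on the remainder, which has mass at least $1/(4b)$.

Accept a candidate if it is hit and $\mu\le e^{-b/2}$. The true letter is accepted with probability at least $1-e^{-3}-1/10-1/20>2/3$. For any fixed labels, a random candidate is accepted with probability at most $4be^{-b/2}$. This is at most $1/(8M^2)$ for $M=\lfloor e^{b/8}\rfloor$. Lemma A.1 gives $\gamma\ge cb\varepsilon\ge c\tau$. ∎

### A.3 Proof of Theorem 4.4

By monotonicity in $T$ and subadditivity of capacity, assume that $T$ is a power of two. Write $C=C_T$. For a batch of contexts $\xi\in\mathcal X^w$, let $f(\xi)$ be the product law of its labels. The following lemma is proved in Appendix A.4.

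**Lemma A.2.** *Let $(f,h_0,\dots,h_n)$ be finitely supported, with $f\in\mathcal F$. Suppose that $h_i$ determines $h_{i-1}$, and that $h_{i-1}$ determines a batch $\xi_i\in\mathcal X^w$, where $nw\le T$. Given $\omega=(f,h_n)$, draw $Y_i\sim f(\xi_i)$ independently. Then*
$$\sum_{i=1}^nI(h_i;Y_i\mid h_{i-1})\le c(C+1)\log T.$$

**Step 1: minimax swap.** Restrict predictions to the form $(p+\delta)/(1+K\delta)$, as in [LAR24]. Applying this map to any strategy adds at most $T\log(1+K\delta)$ loss. The restricted strategies form a compact convex set in the product topology.

The minimax theorem of [Fan53] applies to a real payoff that is continuous and convex on such a set, and concave in a second variable ranging over a convex set. Apply it to the risk under finitely supported joint priors on $(f,\mathbf x)$, and let $\delta\to0$. This gives
$$R_T\le\sup J_0,\qquad J_0=\sum_tI(f;\bar y_t\mid x_{1:t},\bar y_{1:t-1}),$$
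where the supremum is over these priors and $(x_t,\bar y_t)$ is the resulting process. Fix one such prior.

**Step 2: fresh labels.** Set $z_t=(\bar y_{t-1},x_t)$. Given the entire process, draw new labels $y_t\sim f(x_t)$ independently. Put $J_1=\sum_tI(f;y_t\mid z_{1:t},y_{1:t-1})$. We claim that $J_0\le2J_1$.

Expand both sides of
$$I(f;x_{1:T},\bar y_{1:T})\le I(f;x_{1:T},\bar y_{1:T},y_{1:T})$$
in time order. Given $(f,x_{1:t-1},\bar y_{1:t-1})$, the context $x_t$ is independent of $y_{1:t-1}$. Each context term on the right is therefore at most the corresponding term on the left. Comparing the label terms gives
$$J_0\le\sum_tI(f;\bar y_t,y_t\mid z_{1:t},y_{1:t-1})\le2J_1.$$
The last inequality holds because $\bar y_t$ and $y_t$ are i.i.d. given $(f,z_{1:t},y_{1:t-1})$.

**Step 3: dyadic delays.** For $w=1,2,4,\dots,T$, split time into consecutive blocks $G_1,G_2,\dots$ of length $w$. Set
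$$h_{i-1}=(z_{1:iw},\,y_{1:(i-1)w}),\qquad J_w=\sum_iI(f;y_{G_i}\mid h_{i-1}).$$
This agrees with the earlier definition of $J_1$. Also $J_T=I(f;y_{1:T}\mid z_{1:T})\le C$, since the contexts are fixed given $z_{1:T}$.

Expand each term of $J_{2w}$ into its two half-blocks. The terms for second halves coincide with those of $J_w$. Since $y_{G_i}$ is independent of $z_{G_{i+1}}$ given $(f,h_{i-1})$, we get
$$J_w-J_{2w}=\sum_{i\text{ odd}}I(z_{G_{i+1}};y_{G_i}\mid h_{i-1}).$$
Each term is unchanged if $y_{G_i}$ is replaced by a fresh copy $Y_i\sim f(x_{G_i})$. It is then at most $I(h_i;Y_i\mid h_{i-1})$. Lemma A.2 yields $J_w-J_{2w}\le c(C+1)\log T$. Summing over the $\log_2T$ values of $w<T$ proves the theorem. ∎

### A.4 Proof of Lemma A.2

By conditioning, assume that $h_0$ is constant. Let $P$ be the law of ω. Define the score
$$s_i(h_i,y)=\log\frac{\Pr(Y_i=y\mid h_i)}{\Pr(Y_i=y\mid h_{i-1})},$$
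with value $-\infty$ when the numerator vanishes. For every fixed $y$,
$$\mathbb E_P\big[e^{s_i(h_i,y)}\mid h_{i-1}\big]\le1.\tag{4}$$
The variables $X_i=s_i(h_i,Y_i)$ are independent given ω, and we must bound $\mathbb E\sum_iX_i$. Set $B=192\log T$.

A *pattern* is a collection of disjoint intervals $U_1<\dots<U_k$ in $\{1,\dots,n\}$, with positive integer weights $\ell_j$. Its total weight is $L=\sum_j\ell_j$. Let $m$ be an integer with $2\le m\le T$. We say that ω *$m$-supports* the pattern if, for every $j$,
$$\Pr\Big(\sum_{i\in U}X_i\ge\ell_jB\text{ for some interval }U\subseteq U_j\ \Big|\ \omega\Big)\ge\frac1m.$$
The pattern is *$m$-likely* if the set of such ω has probability at least $e^{-BL/32}$.

**Lemma A.3.** *An $m$-likely pattern satisfies $L\log M\le256m(C+1)$ in each of the following cases:*

*(a) all weights equal 1, and $M=8$;*

*(b) all intervals are singletons, and $M=\lfloor e^{B/4}\rfloor$.*

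**Proof.** Let $P'$ be $P$ conditioned on $m$-supporting the pattern. For $U_j=\{a+1,\dots,a'\}$, put
$$\Lambda_j=\frac{P'(h_{a'}\mid h_a)}{P(h_{a'}\mid h_a)}.$$
Call the continuation $h_{a'}$ *good* if $\Lambda_j\le e^{\ell_jB/4}$.

The chain rule for KL gives $\sum_j\mathbb E_{P'}\log\Lambda_j\le BL/32$. The negative part of each $\log\Lambda_j$ has mean at most $\mathbb E_{P'}\Lambda_j^{-1}\le1$. By Markov's inequality,
$$\sum_j\ell_jP'(\text{continuation }j\text{ is not good})\le\frac4B\Big(\frac{BL}{32}+L\Big)\le\frac L4.\tag{5}$$

*The codebook.* Grow a random tree of histories. Outside the intervals, extend each history by one draw from $P'$. At the start of $U_j$, draw $M_j=M^{\ell_j}$ independent continuations from $P'(\cdot\mid h_a)$. If the first is not good, keep only it. Otherwise keep all the good ones, treating repeated draws as distinct children.

Choose a leaf $W$ by moving to a uniform kept child at each node. Then draw $f$ from $P'(\cdot\mid h_n)$ at that leaf.

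Swapping the chosen child with the first draw preserves the joint law of the $M_j$ draws. This has two consequences. First, the true pair $(f,h_n)$ has law $P'$. Second, at a true node with history $h_a$, the other draws have law $P'(\cdot\mid h_a)$ and are independent of $f$ given $h_a$.

*Its entropy.* Suppose a draw at some node is good with probability $g>0$. The expected log number of kept children is
$$g\,\mathbb E\log\big(1+\mathrm{Bin}(M_j-1,g)\big)\ge g\log(gM_j)\ge g\log M_j-1/e.$$
The first inequality follows from Jensen's inequality and $\mathbb E(1+\mathrm{Bin}(M_j-1,g))^{-1}\le1/(gM_j)$. The final bound also holds for $g=0$. With (5), we obtain
$$H(W\mid\text{codebook})\ge\tfrac34L\log M-L/e\ge\tfrac12L\log M.$$

*Decoding.* At a branching node for $U_j$, an attempt queries the batches of each kept candidate and computes its scores. It accepts a candidate if its scores sum to at least $\ell_jB$ on some subinterval. The decoder repeats attempts until a candidate is accepted, and then moves to an accepted candidate. It stops after $64mT$ queries.

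In case (a), an attempt costs at most $8|U_j|w$ queries. In case (b), all candidates share one batch, so it costs $w$. Every ω in the support of $P'$ supports the pattern, so each attempt accepts the true child with probability at least $1/m$. Following the true path therefore costs at most $8mT$ queries in expectation. It exceeds the budget with probability at most $1/8$.

Fix $f$ and a true node. Suppose first that a candidate were drawn from $P(\cdot\mid h_a)$ independently of $f$. We can generate each batch of labels before the next history $h_i$. By (4), the exponential of its score sum on any subinterval has mean at most 1. It is thus accepted with probability at most $T^2e^{-\ell_jB}$.

An actual wrong candidate is consequently both good and accepted with probability at most $T^2e^{-3\ell_jB/4}$. There are at most $e^{\ell_jB/4}$ candidates per node, $T$ true branching nodes, and $64T^2$ attempts per node. The probability of any false acceptance is at most $64T^5e^{-B/2}\le1/8$.

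The decoder thus recovers $W$ with probability at least $3/4$, and there are at most $M^L$ leaves. Fano's inequality and (1), applied conditionally on the codebook, give
$$\tfrac14L\log M-\log2\le C_{64mT}\le64mC.\qquad∎$$

We now finish the proof of Lemma A.2 using $X_i=\min(X_i,B)+(X_i-B)_+$.

**Unlikely patterns.** Suppose each ω is assigned a pattern that it $m$-supports, of weight $L(\omega)$. The patterns that are not $m$-likely contribute to $\mathbb E[BL(\omega)]$ at most
$$\sum_{\text{patterns}}BLe^{-BL/32}\le64\sum_{\text{patterns}}e^{-BL/64}\le64\Big(1+\sum_{\ell\ge1}T^{-3\ell}\Big)^{T^2}\le64e.\tag{6}$$

**Small scores.** Fix ω. Call an interval *quiet* if the probability that it contains a subinterval with $\sum X_i\ge B$ is less than $1/2$.

On a quiet interval, add up the variables $\min(X_i,B)$ and restart whenever the running sum reaches $B$. Each completed run contributes less than $2B$, and the remainder contributes less than $B$. By independence, each further run is completed with conditional probability less than $1/2$. The expected total is therefore at most $3B$.

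Now cut $\{1,\dots,n\}$ greedily from the left into $k(\omega)$ shortest non-quiet intervals and a quiet remainder. Each non-quiet interval becomes quiet when its last index is removed. Hence
$$\mathbb E\Big[\sum_i\min(X_i,B)\ \Big|\ \omega\Big]\le4B\big(k(\omega)+1\big).$$
These intervals, with unit weights, form a pattern that ω 2-supports. Lemma A.3(a) and (6) give $\mathbb E\sum_i\min(X_i,B)\le cB(C+1)$.

**Large scores.** For $v\in(0,1]$, let $r_i(v)=\max\{u:\Pr(X_i\ge u\mid\omega)\ge v\}$. This function is nonincreasing. Given ω, the variable $X_i$ has the law of $r_i$ evaluated at a uniform point. Therefore
$$\mathbb E[(X_i-B)_+\mid\omega]\le\sum_{m=2,4,8,\dots,T}\frac{(r_i(1/m)-B)_+}m+\int_0^{1/n}r_i(v)_+\,dv.\tag{7}$$

For each $m$, give the singleton $\{i\}$ weight $\lfloor r_i(1/m)/B\rfloor$ whenever this is positive. Then ω $m$-supports the resulting pattern, and $\sum_i(r_i(1/m)-B)_+\le BL(\omega)$. In Lemma A.3(b) we have $\log M\ge B/8$, so that lemma and (6) give $\mathbb E[BL(\omega)]\le cm(C+1)$. After summing over $i$ and averaging, the first term of (7) contributes at most $c(C+1)\log T$.

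For the integral, query the batch $\xi_i$ independently $n$ times, obtaining scores $X_i^{(1)},\dots,X_i^{(n)}$. This takes at most $T$ queries. By data processing and (1), these labels carry at most $C$ information about $h_i$, given $h_{i-1}$.

By (4), the statistic $(1+\sum_le^{X_i^{(l)}})/(n+1)$ has mean at most 1 when $h_i$ and the labels are drawn independently given $h_{i-1}$. The variational formula for KL therefore gives
$$\mathbb E\big(\max_lX_i^{(l)}\big)_+\le C+\log(n+1).$$
The minimum of $n$ independent uniform variables has density at least $n/e$ on $[0,1/n]$. Hence
$$\mathbb E\int_0^{1/n}r_i(v)_+\,dv\le\frac en\big(C+\log(n+1)\big).$$
Summing over $i$ and combining the three contributions proves Lemma A.2. ∎
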